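\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cut}{\mathcal{C}}
\newcommand{\se}{\mathfrak{se}(3)}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Swimming by switching between two speeds:\\ a converse of the scallop theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which inelastic fluids obey the scallop theorem, among the unbounded, incompressible and inertialess three-dimensional fluids whose dissipation potential $W$ is isotropic, strictly convex, and has growth exponents between $1$ and $3$. The theorem holds if and only if $W(\lambda D)=|\lambda|^pW(D)$ for all real $\lambda$, where $p$ is the exponent at high shear. For a shear-dependent viscosity this means a pure power law. In every other fluid of the class we construct a scallop, with two rigid valves and one hinge, that reaches every position and orientation exactly, although it always opens at one fixed speed and closes at another. The shape of the valves depends on the fluid and on the speeds. They are connected solids when $p\le2$, and rigid arrays of balls when $p>2$.
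\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question in the design of small swimming devices is how little actuation is enough. In a Newtonian fluid without inertia one hinge is too little. By Purcell's \emph{scallop theorem} \cite{Purcell,IY}, a body with a single shape variable returns to its starting point whenever that variable does. Controllability results in this regime therefore use several shape variables, as in \cite{LM}. The known ways around the obstruction are reviewed in \cite{Lauga11}.

Bagagiolo, Maggistro and Zoppello \cite{BMZ} keep the single hinge and let the response of the fluid switch with the modulus or with the sign of the angular velocity. They prove that the resulting scallop is controllable along a line. For the sign rule they need a delayed thermostat to obtain backward motion. In their model the switch is postulated, and in the recent model \cite{Hayakawa} a second control modulates the hydrodynamic response. There is good evidence that a non-Newtonian fluid can supply such a switch by itself. Qiu et al.\ \cite{Qiu} propelled a micro-scallop in shear-thickening and shear-thinning fluids by opening and closing it at different rates. Han et al.\ \cite{Han} observed that the direction of motion can depend on these rates, and a net velocity has been computed for a reciprocal squirmer in a Carreau--Yasuda fluid \cite{Squirmer}.

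These works concern particular swimmers in particular fluids, and they leave two questions open. The first is which constitutive laws preserve the scallop theorem. It is raised in \cite[Sect.~VII]{Lauga14} and is discussed there and in \cite{Visco} for linearly viscoelastic fluids. The second is how much control one gains by switching speeds, when the motion is derived from the equations of the fluid.

We answer both questions for inelastic fluids governed by a dissipation potential $W(D)$, where $D$ is the rate of strain. We assume that $W$ is isotropic and strictly convex, that it grows like $|D|^p$ at infinity with $1<p<3$, and that it is at least $c|D|^q$ near zero for some $q<3$. No smoothness and no closeness to a Newtonian law are required, so fluids with a yield stress are included.

Fix a closing velocity $s_1<0$ and an opening velocity $s_2>0$. We prove the following alternative (Theorem~\ref{thm:main}). If the functions $W(s_1D)$ and $W(s_2D)$ are proportional, no scallop can swim with these velocities. If they are not, there is a scallop which uses only these two velocities and is exactly controllable in position, orientation and opening angle. It follows (Theorem~\ref{thm:converse}) that the scallop theorem holds if and only if
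\begin{equation}
\label{eq:hom}
W(\lambda D)=|\lambda|^pW(D)\qquad\text{for all }D
\end{equation}
and all real $\lambda\ne0$. This identity can fail for some $\lambda>0$ or for $\lambda=-1$. Thus the two mechanisms of \cite{BMZ}, dependence on the modulus and dependence on the sign, are the only ones in this class of fluids, and either of them gives full controllability without a thermostat. That \eqref{eq:hom} implies the scallop theorem is a simple scaling remark, which we do not claim as new. We know of no earlier proof of the converse or of the controllability.

The result is an existence theorem. The valves are designed for the given fluid and speeds, and they interlock like two combs. For $p\le2$, which covers the usual shear-thinning and viscoplastic models, each valve is a smooth connected solid. For $p>2$ it is a rigid array of finitely many balls whose links do not interact with the fluid, as in the three-sphere swimmer \cite{NG}. We make no claim about a prescribed shape, such as the elliptical valves of \cite{BMZ}.

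The main difficulty is that the whole function $W$ has to be recovered from the motion of two rigid bodies, and a hinge pushes the fluid at each point in one direction only. We show that forces in a single direction already determine $W$. We then build porous valves which exert such a force and convert the response of the fluid into a screw motion, and we approximate them by solid valves. Three classical tools are adapted along the way. They are iterated laminates \cite{Muller}, the homogenization of obstacles of critical size \cite{Allaire,FM} in the variational form of Ansini and Braides \cite{AB}, and the theory of semigroups of rigid motions \cite{JS,BJKS}.

Section~\ref{sec:model} describes the fluid and the swimmer and proves the scallop theorem under \eqref{eq:hom}. Section~\ref{sec:control} contains the controllability results and the converse. Section~\ref{sec:examples} applies them to standard constitutive laws.

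\section{The scallop swimmer}
\label{sec:model}

\subsection{The fluid}

Let $\Sy$ be the space of symmetric traceless $3\times3$ matrices, and let $Du=\frac12(\nabla u+\nabla u^T)$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}
A potential $W:\Sy\to[0,\infty)$ is \emph{admissible} if it is strictly convex, $W(0)=0$, $W(QDQ^T)=W(D)$ for all orthogonal $Q$, and for some $1<p\le q<3$
\begin{equation}
\label{eq:growth}
c\min(|D|^p,|D|^q)\le W(D)\le C(1+|D|^p).
\end{equation}
\end{definition}

From now on $W$ is admissible. The bound $q<3$ excludes the Stokes paradox. Convexity and \eqref{eq:growth} give
\begin{equation}
\label{eq:lip}
|W(A)-W(B)|\le C(1+|A|+|B|)^{p-1}|A-B|.
\end{equation}
The fluid is at rest at infinity and obeys
\[
\dv\nabla W(Du)=\nabla P,\qquad \dv u=0 .
\]
As is usual when $W$ need not be differentiable \cite{DL}, we understand these equations as the minimization of
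\[
E(u)=\int_{\R^3}W(Du)\,dx .
\]

Put $p^*=3p/(3-p)$ and $q^*=3q/(3-q)$. Let $\U$ be the space of solenoidal fields $u\in L^{p^*}+L^{q^*}$ on $\R^3$ with $\|u\|:=\|Du\|_{L^p+L^q}<\infty$. For these fields $\Delta u=2\dv Du$. The Calder\'on--Zygmund and Hardy--Littlewood--Sobolev inequalities, with Liouville's theorem, give the first of the estimates
\begin{equation}
\label{eq:korn}
\|u\|_{L^{p^*}+L^{q^*}}+\sup_{x}\|u\|_{W^{1,p}(B(x,1))}\le C\|u\|,
\qquad \|u\|^p\le C(1+E(u)),
\end{equation}
and \eqref{eq:growth} gives the second. A bounded sequence in $\U$ thus has a subsequence that converges to an element of $\U$, weakly in $W^{1,p}_{\rm loc}$ and strongly in $L^p_{\rm loc}$. We call this weak convergence. The functional $E$ is weakly lower semicontinuous and is strictly convex where it is finite. All the minima below exist by the direct method.

\subsection{The equation of motion}

We identify the Lie algebra $\se$ of the group $SE(3)$ of rigid motions with the space of fields $\xi(x)=v+\omega\times x$. In the frame of the swimmer the hinge is the vertical axis $\R\e_3$. Let $R_\theta$ be the rotation by $\theta$ about this axis, and let $\zeta(x)=\e_3\times x$. We fix a maximal opening $\theta_*>0$, which may be arbitrarily small.

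\begin{definition}
A \emph{scallop} is a pair of \emph{valves} $K_+,K_-$, each the closure of a nonempty smooth bounded open set, such that $R_\theta K_+$ and $R_{-\theta}K_-$ are disjoint for all $\theta\in[0,\theta_*]$.
\end{definition}

At opening $\theta$ the valves occupy $R_{\pm\theta}K_\pm$. If $\dot\theta=s$ and the frame has velocity $\xi\in\se$, their velocities are $\xi\pm s\zeta$. With no slip on the valves, the flow is the minimizer in
\begin{equation}
\label{eq:Psi}
\Psi(\theta,s,\xi)=\min\{E(u):u\in\U,\ u=\xi\pm s\zeta\text{ on }R_{\pm\theta}K_\pm\}.
\end{equation}
The swimmer is free of total force and torque when $\xi$ minimizes $\Psi(\theta,s,\cdot)$.

We will often use the following elementary fact.

\begin{itemize}
\item[(M)] If finite convex functions on a finite-dimensional space converge pointwise to a finite function with a unique minimizer, then their minimizers converge to it.
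\end{itemize}
Applied along sequences $\theta_n\to\theta$, it also yields convergence that is uniform in $\theta$.

\begin{lemma}
\label{lem:Xi}
The function $\Psi$ is finite and continuous, and it is convex in $(s,\xi)$. It has a unique minimizer $\xi=\Xi(\theta,s)$, and $\Xi$ is continuous.
\end{lemma}

\begin{proof}
By cutting off vector potentials, any two rigid fields near the two valves extend to a smooth solenoidal field with compact support. Hence $\Psi$ is finite. Convexity is clear. If we minimize over $u$ and $\xi$ together, $u$ is unique by strict convexity, and $u$ determines $\xi$.

For the dependence on $\theta$, let $\Phi_\tau$ be the flow of such an extension of $\pm\zeta$. For small $\tau$ it agrees with $R_{\pm\tau}$ near the valves. If $u$ is a competitor at angle $\theta$, the solenoidal field $(\nabla\Phi_\tau\,u)\circ\Phi_\tau^{-1}$ becomes a competitor at angle $\theta+\tau$ after a smooth, compactly supported correction of size $O(\tau)$. Its strain at $\Phi_\tau(x)$ differs from $Du(x)$ by $O(\tau)(1+|u|+|\nabla u|)$ in a fixed ball, and is unchanged outside. By \eqref{eq:lip} and \eqref{eq:korn}, $\Psi$ is locally Lipschitz in $\theta$, uniformly for bounded $(s,\xi)$. So $\Psi$ is continuous, and $\Xi$ is continuous by (M).
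\end{proof}

For a Lipschitz opening angle $\theta(t)\in[0,\theta_*]$, the position and orientation $g(t)\in SE(3)$ of the frame solve
\begin{equation}
\label{eq:motion}
\dot g=g\,\Xi(\theta,\dot\theta).
\end{equation}
We say that \emph{the scallop theorem holds} in the fluid if, for every scallop and every such $\theta(t)$, the equality $\theta(T)=\theta(0)$ implies $g(T)=g(0)$.

\begin{theorem}[Scallop theorem]
\label{thm:scallop}
If \eqref{eq:hom} holds for some $\lambda\ne0$, then $\Xi(\theta,\lambda s)=\lambda\Xi(\theta,s)$. If it holds for all $\lambda\neq0$, the scallop theorem holds.
\end{theorem}

\begin{proof}
The substitution $u\mapsto\lambda u$ gives $\Psi(\theta,\lambda s,\lambda\xi)=|\lambda|^p\Psi(\theta,s,\xi)$, which proves the first claim. Under the second hypothesis $\Xi(\theta,s)=s\,\Xi(\theta,1)$ for all $s$, since $\Xi(\theta,0)=0$. Let $F(\theta)\in SE(3)$ solve $F'=F\,\Xi(\theta,1)$. Then $g(t)F(\theta(t))^{-1}$ is constant.
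\end{proof}

\section{Controllability}
\label{sec:control}

\subsection{Switching between two speeds}

Fix $s_1<0<s_2$, and put
\[
W_i(D)=|s_i|^{-p}W(s_iD),\qquad E_i(u)=\int W_i(Du),\qquad V_i(\theta)=\frac{\Xi(\theta,s_i)}{s_i}\qquad(i=1,2).
\]
Both $W_i$ are admissible, with the same exponents as $W$. When only these two velocities are used, \eqref{eq:motion} takes the form studied in \cite{BMZ}:
\begin{equation}
\label{eq:switch}
\begin{cases}
\dot g=g\,V_{w(t)}(\theta)\,\dot\theta,\\
\dot\theta=s_{w(t)},\qquad w(t)\in\{1,2\},\quad 0\le\theta\le\theta_* .
\end{cases}
\end{equation}
We call \eqref{eq:switch} \emph{controllable} if any two points of $SE(3)\times[0,\theta_*]$ are joined by a trajectory with finitely many switches.

Let $F_i$ solve $F_i'=F_iV_i$ with $F_i(0)=I$. Opening from $0$ to $\alpha$ and closing again multiplies $g$ on the right by
\[
G(\alpha)=F_2(\alpha)F_1(\alpha)^{-1}.
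\]
This is the noncommutative form of the difference of primitives $F_2-F_1$ in \cite{BMZ}. The curve $G$ is of class $C^1$, and
\begin{equation}
\label{eq:Y}
Y:=G'G^{-1}=\Ad_{F_2}(V_2-V_1).
\end{equation}
The following criterion adapts arguments of \cite{JS,BJKS} to a curve that is only $C^1$.

\begin{proposition}
\label{prop:criterion}
If the values of $Y$ generate the Lie algebra $\se$, then \eqref{eq:switch} is controllable.
\end{proposition}

\begin{proof}
Let $S$ be the semigroup of the products $G(\alpha_1)\cdots G(\alpha_N)$ with $0<\alpha_j<\theta_*$. After right translation to the identity, the differential of the product map has range
\[
Z=\operatorname{span}\{\Ad_{G(\alpha_1)\cdots G(\alpha_{j-1})}Y(\alpha_j):1\le j\le N\}.
\]
Choose a product $g_0$ for which $\dim Z$ is maximal. Further factors on the right cannot enlarge $Z$. Hence $Z\supset\Ad_{g_0}Z'$, where
\[
Z'=\operatorname{span}\{\Ad_hY(\alpha):h\in S\cup\{I\},\ 0<\alpha<\theta_*\}.
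\]
We have $\Ad_{G(\alpha)}Z'=Z'$, and differentiation gives $[Y(\alpha),Z']\subset Z'$. Since $Z'$ contains the values of $Y$, it equals $\se$. So the product map is a submersion at the chosen point, and the interior $S^\circ$ of $S$ is a nonempty open semigroup.

The rotation parts of $S^\circ$ form an open subsemigroup of the compact connected group $SO(3)$, so they fill it. In particular $S^\circ$ contains the translations by all vectors in some ball $B(v,r)$, and hence by all vectors in $B(nv,nr)$ for $n\ge1$. Choose a rotation $Q$ with $Qv=-v$, and $h,h'\in S$ with rotation parts $Q,Q^{-1}$. Multiplying these translations by $h$ on the left and by $h'$ on the right gives the translations by $B(b-nv,nr)$, where $b$ does not depend on $n$. Composing the two families gives the translations by $B(b,2nr)$ for every $n$. Thus $S$ contains all translations, and $S=SE(3)$.

To reach $(g_f,\theta_f)$, close the valves to $\theta=0$, use an element of $S$ to arrive at $g_fF_2(\theta_f)^{-1}$, and open to $\theta_f$.
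\end{proof}

\begin{lemma}
\label{lem:generate}
Two fields $v+\omega\times x$ and $v'+\omega'\times x$ generate $\se$ if $\omega,\omega'$ are linearly independent and $v\cdot\omega\ne0$.
\end{lemma}

\begin{proof}
The generated algebra projects onto $\mathfrak{so}(3)$. Its translations form an $\mathfrak{so}(3)$-invariant subspace of $\R^3$, which is $\R^3$ or $\{0\}$. In the second case the algebra is a Levi factor of $\se$. By the Levi--Malcev theorem it then consists of the infinitesimal rotations about one point. This is impossible, because a field with $v\cdot\omega\neq0$ vanishes nowhere.
\end{proof}

Note that $v\cdot\omega$ does not depend on the choice of origin. Also, the pairs that generate $\se$ form an open set, which is invariant under multiplication by nonzero scalars.

\subsection{Forces in one direction determine the fluid}

For $\varphi\in C_c^\infty(\R^3)$ let $U_i[\varphi]$ be the unique minimizer in
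\[
\Lambda_i(\varphi)=\min_{U\in\U}\Big\{E_i(U)-\int\varphi\,U\cdot\e_1\Big\}.
\]
It is the flow driven by the body force $\varphi\e_1$ in the fluid $W_i$.

\begin{proposition}
\label{prop:detect}
If $W_1\ne W_2$, there is $\varphi\in C_c^\infty(\R^3)$ with $\int\varphi=0$ such that
\[
(U_2[\varphi]-U_1[\varphi])\cdot\e_1\not\equiv0 .
\]
\end{proposition}

\begin{proof}
Suppose there is no such $\varphi$. We show that $H=W_2-W_1$ vanishes.

\medskip\noindent\textbf{First step: a duality inequality.}
The function $t\mapsto\Lambda_i(t\varphi)$ is finite and concave, vanishes at $0$, and has the supergradient $-\int\varphi\,U_i[t\varphi]\cdot\e_1$ at $t$. Integrating in $t$ gives $\Lambda_1(\varphi)=\Lambda_2(\varphi)$ whenever $\int\varphi=0$.

For symmetric $\sigma$ let $W_1^*(\sigma)=\max_{D\in\Sy}\{\sigma:D-W_1(D)\}$. This function is finite, convex and nonnegative. The maximizer satisfies $W_1(D)\le|\sigma||D|$, so by \eqref{eq:growth} it tends to $0$ with $\sigma$. Therefore
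\begin{equation}
\label{eq:small}
W_1^*(\sigma)=o(|\sigma|)\qquad\text{as }\sigma\to0.
\end{equation}

Let $\mathcal T$ be the space of smooth, compactly supported, symmetric matrix fields $\sigma$ such that $-\dv\sigma=\varphi\e_1+\nabla P$ with $\varphi,P\in C_c^\infty$. For such a field $\int\varphi=0$, and $\int\varphi\,U\cdot\e_1=\int\sigma:DU$ on $\U$. Hence $\Lambda_2(\varphi)=\Lambda_1(\varphi)\ge-\int W_1^*(\sigma)$, that is,
\begin{equation}
\label{eq:dual}
\int\big(W_2(DU)+W_1^*(\sigma)-\sigma:DU\big)\,dx\ge0\qquad(\sigma\in\mathcal T,\ U\in\U).
\end{equation}
For every $T\in C_c^\infty$, the space $\mathcal T$ contains $TI$, $T\,\e_1\otimes\e_1$ and
\[
\sigma_l[T]=\partial_1T\,\e_l\otimes\e_l-\partial_lT\,(\e_1\otimes\e_l+\e_l\otimes\e_1),\qquad l=2,3.
\]
Indeed, $\dv\sigma_l[T]=-\partial_l^2T\,\e_1$.

\medskip\noindent\textbf{Second step: laminates.}
Let $\langle\cdot\rangle$ denote the mean over $(y,z)\in(\R/\mathbb Z)^2$. Put $B=\diag(1,-1,0)$ and $B'=\diag(1,0,-1)$. Consider bounded measurable profiles
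\begin{equation}
\label{eq:profile}
A(y,z)=a(y)B+b(y,z)B',\qquad \int_0^1a\,dy=0,\quad\int_0^1b(y,z)\,dz=0 .
\end{equation}
We claim that, for every bounded measurable diagonal $\Sigma(y,z)$ with $\langle\Sigma\rangle=0$,
\begin{equation}
\label{eq:cell}
\langle W_2(A)+W_1^*(\Sigma)-\Sigma:A\rangle\ge0 .
\end{equation}
Taking Fej\'er means, we may assume that $a,b,\Sigma$ are trigonometric polynomials. Let $\chi\in C_c^\infty(\R^3)$ and substitute
\[
y=n(x_1+x_2),\qquad z=n^2(x_1+x_3).
\]
Write $\partial_y^{-1},\partial_z^{-1}$ for periodic primitives with zero mean. Set
\[
\psi=n^{-2}\chi\,\partial_y^{-2}a,\qquad \tilde\psi=n^{-4}\chi\,\partial_z^{-2}b,\qquad
U^n=(\partial_2\psi+\partial_3\tilde\psi,\,-\partial_1\psi,\,-\partial_1\tilde\psi).
\]
The field $U^n$ is solenoidal, and $DU^n=\chi A+O(1/n)$ uniformly.

Next, split $\Sigma$ into its mean over $z$ and the remainder. Up to scalar functions times $I$ and $\e_1\otimes\e_1$, the first part equals $\alpha(y)\,\e_3\otimes\e_3$ and the second equals $\beta(y,z)\,\e_2\otimes\e_2$. Here $\alpha$ has zero mean, and $\beta$ has zero mean in $z$. We have
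\[
\sigma_3[n^{-1}\chi\,\partial_y^{-1}\alpha]=\chi\alpha\,\e_3\otimes\e_3+O(1/n),\qquad
\sigma_2[n^{-2}\chi\,\partial_z^{-1}\beta]=\chi\beta\,\e_2\otimes\e_2+O(1/n).
\]
So there are $\sigma^n\in\mathcal T$, supported in $\operatorname{supp}\chi$, with $\sigma^n=\chi\Sigma+O(1/n)$.

Insert $U^n$ and $\sigma^n$ in \eqref{eq:dual}. By the Riemann--Lebesgue lemma the two phases equidistribute as $n\to\infty$, and we obtain
\[
\int\langle W_2(\chi A)+W_1^*(\chi\Sigma)-\chi^2\,\Sigma:A\rangle\,dx\ge0 .
\]
Letting $\chi$ increase to the indicator function of an open cube proves \eqref{eq:cell}.

\medskip\noindent\textbf{Third step: removing the mean stress.}
Let $A$ be a step function of the form \eqref{eq:profile}. At a diagonal matrix the subdifferential $\partial W_1$ is convex and invariant under conjugation by the matrices $\diag(\pm1,\pm1,\pm1)$. By averaging, it contains a diagonal element. We can thus choose a diagonal step function $\Sigma_0\in\partial W_1(A)$, and then
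\[
W_1^*(\Sigma_0)-\Sigma_0:A=-W_1(A).
\]
Compress $A$ and $\Sigma_0$ in the variable $y$ into the strip $0<y<\eps$, and extend them by zero. Then subtract the constant $\eps\langle\Sigma_0\rangle$ from the stress. The resulting pair is allowed in \eqref{eq:cell}. Since $\langle A\rangle=0$, we get
\[
\eps\big\langle W_2(A)+W_1^*(\Sigma_0-\eps\langle\Sigma_0\rangle)-\Sigma_0:A\big\rangle+(1-\eps)W_1^*(-\eps\langle\Sigma_0\rangle)\ge0 .
\]
Divide by $\eps$, let $\eps\to0$ and use \eqref{eq:small}. This gives $\langle H(A)\rangle\ge0$. The roles of $W_1$ and $W_2$ can be exchanged, so
\begin{equation}
\label{eq:null}
\langle H(A)\rangle=0 .
\end{equation}

\noindent\textbf{Fourth step: isotropy.}
Fix $r\in\R$, and let $a=r$ on one half of the period and $a=-r$ on the other. With $b=0$, \eqref{eq:null} gives $H(rB)+H(-rB)=0$. Since $-B$ is orthogonally conjugate to $B$, we have $H(rB)=0$.

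Now take $t'<0<t$. On the half where $a=r$, let $b$ be a function of $z$ with zero mean and values $t,t'$. On the other half let $b=0$. Then \eqref{eq:null} gives
\[
\frac{H(rB+tB')}{t}=\frac{H(rB+t'B')}{t'} .
\]
So $H(rB+tB')$ is linear in $t$. Exchanging the last two coordinate axes shows that it is symmetric in $(r,t)$. It therefore equals a constant times $rt$. The constant is zero, because $B-B'$ is conjugate to $B$. Every element of $\Sy$ is conjugate to some $rB+tB'$, so $H=0$.
\end{proof}

\subsection{Porous valves}

For a function or measure $\rho$, let $\rho^\theta$ be its image under $R_\theta$. A \emph{porous scallop} is a pair $m=(m_+,m_-)$ of nonzero, nonnegative, continuous functions with compact support in $\R^3\setminus\R\e_3$. For a porous scallop we replace \eqref{eq:Psi} by
\begin{equation}
\label{eq:porous}
\Psi_m(\theta,s,\xi)=\min_{u\in\U}\Big\{E(u)+\frac1p\sum_\pm\int m_\pm^{\pm\theta}\,|\xi\pm s\zeta-u|^p\Big\}.
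\end{equation}
The functional is coercive and strictly convex in $(u,\xi)$, and its last term is continuous in $(\theta,s,\xi)$, uniformly for bounded $u$. So the conclusions of Lemma~\ref{lem:Xi} hold, and $V_i,F_i,Y$ are defined as before. Dividing $u$ and $\xi$ by $s_i$, we see that $V_i(\theta)$ is the $\xi$-component of the minimizer of
\begin{equation}
\label{eq:porousi}
E_i(u)+\frac1p\sum_\pm\int m_\pm^{\pm\theta}\,|\xi\pm\zeta-u|^p .
\end{equation}
The last term is the same for $i=1$ and $i=2$.

\begin{proposition}
\label{prop:porous}
Suppose $W_1\ne W_2$, and let $k\ge3$ be an integer with $\pi/k<\theta_*$. There is a porous scallop for which $Y(0)$ and $Y(\pi/k)$ generate $\se$.
\end{proposition}

\begin{proof}
Each valve will carry a ring of $k$ small clusters and a diffuse part. The two rings overlap at $\theta=0$ and at $\theta=\pi/k$. Their forces on the fluid then cancel to leading order, except at one cluster, where the force of Proposition~\ref{prop:detect} remains. The diffuse part converts the response into the screw motions that we need.

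Put $J(a)=|a|^{p-2}a$ and, off the axis,
\[
M(x)=\nabla J(\zeta(x))=|\zeta|^{p-2}\Big(I+(p-2)\frac{\zeta\otimes\zeta}{|\zeta|^2}\Big).
\]
This matrix is positive definite. Let $x_0=-\e_2$, so that $\zeta(x_0)=\e_1$ and $M(x_0)=\diag(p-1,1,1)$.

Take $\varphi$ from Proposition~\ref{prop:detect}, and $\mu\in C_c(\R^3)$ with $\mu\ge|\varphi|$. Set
\[
f^{(i)}=M(x_0)\int(2\mu+\varphi)\,U_i[\varphi],\qquad f=f^{(2)}-f^{(1)} .
\]
Adding a nonnegative bump to $\mu$ if necessary, we arrange that $f_1=f\cdot\e_1\neq0$.

Let $\nu\ge0$ be a nonzero continuous function with compact support off the axis, invariant under $R_\pi$. It will be chosen in the last step. For a function $h$ write $h_\eps(x)=\eps^{-3}h((x-x_0)/\eps)$. For small $\eps$ define
\[
\rho_-=\nu+\sum_{l=0}^{k-1}(\mu_\eps)^{2\pi l/k},\qquad \rho_+=\rho_-+\varphi_\eps,\qquad m_\pm=\eps^2\rho_\pm .
\]
Since $\int\varphi=0$, both $\rho_\pm$ converge weakly as $\eps\to0$ to the same measure $\rho$. It consists of $\nu$ and of the mass $\int\mu$ at each point $R_{2\pi l/k}x_0$.

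In \eqref{eq:porousi} substitute $u=\eps\hat U$, where $\hat U(x)=R_\theta U((R_{-\theta}x-x_0)/\eps)$, and divide by $\eps^2$. The functional becomes
\[
I_\eps(U,\xi)=\eps E_i(U)+\frac1p\sum_\pm\int\rho_\pm^{\pm\theta}\,|\xi\pm\zeta-\eps\hat U|^p .
\]
Denote its minimizer by $(U_\eps,\xi_\eps)$, so that $\xi_\eps=V_i(\theta)$. By \eqref{eq:korn}, uniformly in $\eps$ and $\theta$,
\begin{equation}
\label{eq:hat}
\int\rho_\pm^{\pm\theta}|\hat U|^p\le C\|U\|^p,\qquad \int\nu^{\pm\theta}|\hat U|\le C\eps^{3/q^*}\|U\| .
\end{equation}

\noindent\textbf{First step: $V_i\to0$ uniformly in $\theta$.}
For bounded $a$ and all $b$,
\[
0\le\tfrac1p|a+b|^p-\tfrac1p|a|^p-J(a)\cdot b\le C(|b|^{\min(p,2)}+|b|^p).
\]
With \eqref{eq:hat} this gives
\begin{equation}
\label{eq:expand}
I_\eps(U,\xi)=I_\eps(0,\xi)+\eps\Big(E_i(U)-\sum_\pm\int\rho_\pm^{\pm\theta}J(\xi\pm\zeta)\cdot\hat U+r_\eps\Big),
\end{equation}
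where $r_\eps\ge0$, and $r_\eps\to0$ uniformly for bounded $(U,\xi)$. For bounded $\xi$ the bracket is at least $E_i(U)-C\|U\|$. By \eqref{eq:korn} the optimal $U$ is then bounded, and
\[
\min_UI_\eps(U,\xi)=I_\eps(0,\xi)+O(\eps)\longrightarrow\frac1p\sum_\pm\int|\xi\pm\zeta|^p\,d\rho^{\pm\theta}
\]
uniformly in $\theta$.

For a measure $\varrho$ consider the linear form $\ell(\varrho)\eta=\int J(\zeta)\cdot\eta\,d\varrho$ on $\se$. It is given by a resultant force and a torque about the origin. If $\varrho$ is invariant under a nontrivial rotation about the axis, both vectors are parallel to $\e_3$, and so
\begin{equation}
\label{eq:balance}
\ell(\varrho^\theta)=\ell(\varrho)\qquad\text{for all }\theta .
\end{equation}
This applies to $\nu$ and to the ring of point masses. The limit function above is strictly convex, and its differential at $\xi=0$ is $\ell(\rho^\theta)-\ell(\rho^{-\theta})=0$. By (M), $\xi_\eps\to0$ uniformly in $\theta$. Consequently $U_\eps$ is bounded in $\U$, and $F_i\to I$ uniformly.

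\medskip\noindent\textbf{Second step: the flow at $\theta\in\{0,\pi/k\}$.}
At these two angles the rings coincide, so
\begin{equation}
\label{eq:diff}
\rho_+^\theta-\rho_-^{-\theta}=(\varphi_\eps)^\theta+\nu^\theta-\nu^{-\theta}.
\end{equation}
Use \eqref{eq:diff}, \eqref{eq:hat} and $\xi_\eps\to0$ in \eqref{eq:expand}. At $\xi=\xi_\eps$ the bracket equals $E_i(U)-\int\varphi\,U\cdot\e_1+o(1)$, uniformly for bounded $U$. Thus $U_\eps$ is a minimizing family for $\Lambda_i(\varphi)$. It converges weakly to $U_i[\varphi]$, and $E_i(U_\eps)\to E_i(U_i[\varphi])$.

Suppose $|z_\eps|\to\infty$ and $U_\infty$ is a weak limit point of $U_\eps(\cdot+z_\eps)$. Lower semicontinuity on two disjoint large balls gives $E_i(U_i[\varphi])+E_i(U_\infty)\le\lim E_i(U_\eps)$, so $U_\infty=0$. Hence the other $k-1$ clusters contribute nothing to the following limit. By \eqref{eq:hat}, neither does $\nu$. For every $\eta\in\se$ we obtain
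\begin{equation}
\label{eq:force}
\int(\rho_+^\theta+\rho_-^{-\theta})\,M\hat U_\eps\cdot\eta\longrightarrow R_\theta f^{(i)}\cdot\eta(R_\theta x_0).
\end{equation}

\noindent\textbf{Third step: the velocity at $\theta\in\{0,\pi/k\}$.}
The field $\xi_\eps/\eps$ minimizes the convex function $\xi\mapsto\eps^{-2}(I_\eps(U_\eps,\eps\xi)-I_\eps(U_\eps,0))$. Its derivative in the direction $\eta$ is
\[
\frac1\eps\sum_\pm\int\rho_\pm^{\pm\theta}J\big(\pm\zeta+\eps(\xi-\hat U_\eps)\big)\cdot\eta .
\]
Since $1<p<3$, we have $|J(a+b)-J(a)-\nabla J(a)b|\le C|b|^{\min(p,2)}$ for all $b$ and for $a$ in a compact subset of $\R^3\setminus\{0\}$. By \eqref{eq:hat}, \eqref{eq:balance} and \eqref{eq:diff}, the derivative therefore equals
\[
\frac1\eps\,\ell\big((\varphi_\eps)^\theta\big)\eta+\int(\rho_+^\theta+\rho_-^{-\theta})\,M(\xi-\hat U_\eps)\cdot\eta+o(1),
\]
locally uniformly in $\xi$. The first term converges because $\int\varphi=0$, and it does not depend on $i$. By \eqref{eq:force}, our convex functions converge to a quadratic polynomial with the positive definite Hessian
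\[
Q_\theta(\xi,\eta)=\int M\xi\cdot\eta\;d(\rho^\theta+\rho^{-\theta}).
\]
So $V_i(\theta)/\eps$ converges, by (M). We subtract the two limits and use \eqref{eq:Y} with $F_2\to I$. This shows that $Y(\theta)/\eps\to\delta(\theta)$, where
\begin{equation}
\label{eq:delta}
Q_\theta(\delta(\theta),\eta)=R_\theta f\cdot\eta(R_\theta x_0)\qquad\text{for all }\eta\in\se .
\end{equation}
It remains to choose $\nu$ so that $\delta(0)$ and $\delta(\pi/k)$ generate $\se$. Any sufficiently small $\eps$ then gives the required porous scallop.

\medskip\noindent\textbf{Fourth step: the choice of $\nu$.}
The vector $f$ does not depend on $\nu$. If $\nu$ is multiplied by a large constant, the point masses become an arbitrarily small relative perturbation of $Q_\theta$. It is therefore enough to find $\nu$ for which the conclusion holds with $\nu$ in place of $\rho$ in $Q_\theta$.

Put
\[
\tau=(x_0-\e_3)\times f=(f_2-f_3,\,-f_1,\,f_1).
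\]
Since $f_1\ne0$, there is a horizontal unit vector $b_1$ with $f\cdot b_1\ne0$ and $\tau\cdot b_1\ne0$. Complete it to an orthonormal basis $b_1,b_2,b_3=\e_3$. Let $\nu$ have unit mass, be concentrated near the two points $\e_3\pm b_1$, and be invariant under the reflections in the three planes through $\e_3$ with normals $b_l$. In particular $\nu$ is invariant under $R_\pi$.

These reflections preserve $\nu^\theta+\nu^{-\theta}$ and the tensor field $M$. They act on the six fields $b_l$ and $b_l\times(x-\e_3)$ with six different patterns of signs. So $Q_\theta$ is diagonal in this basis. Call its entries $a_l(\theta)$ and $c_l(\theta)$ respectively. The solution $\delta(\theta)=v_\theta+\omega_\theta\times(x-\e_3)$ of \eqref{eq:delta} is given by
\[
v_\theta\cdot b_l=\frac{R_\theta f\cdot b_l}{a_l(\theta)},\qquad
\omega_\theta\cdot b_l=\frac{R_\theta\tau\cdot b_l}{c_l(\theta)} .
\]
Now let $\nu$ concentrate. At $\theta=0$ the limiting support lies on the line $\e_3+\R b_1$, so $c_1(0)\to0$, while the other five entries have positive limits. At $\theta=\pi/k$ the limiting support consists of four points that are not collinear, so all six entries have positive limits.

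It follows that $|v_0\cdot\omega_0|\to\infty$, and that the direction of $\omega_0$ tends to the horizontal direction $\pm b_1$. On the other hand $\omega_{\pi/k}$ tends to a vector with nonzero vertical component, since $\tau\cdot\e_3=f_1\ne0$. Lemma~\ref{lem:generate} applies once $\nu$ is sufficiently concentrated.
\end{proof}

\subsection{From porous to solid valves}

The next proof follows the method of \cite{AB}, with cut-offs that preserve incompressibility. We also mix balls of many sizes. This produces the drag $|a|^p/p$ even if $t^{-p}W(tD)$ has no limit as $t\to\infty$.

\begin{proposition}
\label{prop:solid}
For every porous scallop $m$ there is a sequence of scallops whose functions $\Psi$ converge locally uniformly to $\Psi_m$. Their valves can be taken to be finite unions of disjoint balls. If $p\le2$, they can instead be taken connected.
\end{proposition}

\begin{proof}
We use two scale-invariant tools. The first is Hardy's inequality on a ball $B$ with centre $x_j$, valid because $p<3$:
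\begin{equation}
\label{eq:hardy}
\int_B\frac{|v-\bar v|^p}{|x-x_j|^p}\le C\int_B|\nabla v|^p ,
\end{equation}
where $\bar v$ is the mean of $v$ on $B$.

The second is a cut-off. For a solenoidal $v\in W^{1,p}(B(x_j,2r))$ there is a solenoidal $\cut_{j,r}v\in W_0^{1,p}(B(x_j,2r))$ that equals $v$ on $B(x_j,r)$ and satisfies
\begin{equation}
\label{eq:cut}
\int_{A}|\nabla\cut_{j,r}v|^p\le C\int_{A}\big(|\nabla v|^p+r^{-p}|v|^p\big),\qquad A=B(x_j,2r)\setminus B(x_j,r).
\end{equation}
To construct it, multiply $v$ by a scalar cut-off and correct the divergence in $A$ with Bogovskii's operator \cite[Sect.~III.3]{Galdi}. This is possible because $v$ has zero flux through the inner sphere.

\medskip\noindent\textbf{First step: the drag of a small ball.}
For $0<r<1$, an integer $L\ge2$ and $a\in\R^3$, let
\[
\gamma_{r,L}(a)=\min\Big\{r^p\!\int W(Dw/r):\ w\in W_0^{1,p}(B(0,L)),\ \dv w=0,\ w=a\text{ on }B(0,1)\Big\}.
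\]
This function is convex and radial. The inequalities of Korn and Sobolev, and a test field supported in $B(0,2)$, give
\[
c|a|^p-CL^3r^p\le\gamma_{r,L}(a)\le C(|a|^p+r^p).
\]
In particular the $\gamma_{r,L}$ satisfy an estimate like \eqref{eq:lip}, uniformly in $r$ and $L$. Choose $r_n\to0$ such that $\gamma_{r_n,L}\to\gamma_L$ locally uniformly for each $L$. As $L\to\infty$ the $\gamma_L$ decrease to a convex radial function $\gamma_\infty$ with $c|a|^p\le\gamma_\infty(a)\le C|a|^p$.

Write $\gamma_\infty(a)=|a|^p\beta(\log|a|)$. The function $\beta$ lies between two positive constants and, by convexity of $\gamma_\infty$, is Lipschitz. With $t_l=\exp(l/N)$ and $a\neq0$,
\[
\frac1{N^2}\sum_{l=1}^{N^2}t_l^p\,\gamma_\infty(a/t_l)=|a|^p\Big(\frac1N\int_{-N}^0\beta+O\Big(\frac{1+|\log|a||}{N}\Big)\Big).
\]
After normalization we obtain finite sums
\begin{equation}
\label{eq:mix}
\sum_l d_l\,t_l^3\,\gamma_\infty(a/t_l),\qquad d_l>0,
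\end{equation}
that are bounded by $C|a|^p$ and converge to $|a|^p/p$ locally uniformly as $N\to\infty$.

Replace $|a|^p/p$ in \eqref{eq:porous} by these sums. For bounded $(s,\xi)$ all the minimizers lie in a fixed compact subset of $L^p_{\rm loc}$. The minimum values therefore converge to $\Psi_m$ locally uniformly. By a diagonal argument, it suffices to fix one sum \eqref{eq:mix} and to approximate $\min(E+S_\infty)$, where
\[
S_L(u)=\sum_\pm\sum_l d_lt_l^3\int m_\pm^{\pm\theta}\,\gamma_L\Big(\frac{\xi\pm s\zeta-u}{t_l}\Big),\qquad L\le\infty .
\]

\noindent\textbf{Second step: the valves.}
Define $h_n$ by $h_n^3=r_n^{3-p}$, so that $r_n/h_n\to0$. The valve $K_\pm$ consists of balls of radii $t_lr_n$ centred at points of the lattice $2\kappa h_n\mathbb Z^3$. We use the even horizontal layers for $K_+$ and the odd ones for $K_-$.

We choose the centres in a fixed compact set off the axis. We require that $h_n^3$ times the counting measure of the centres of type $(\pm,l)$ converge weakly to $d_lm_\pm\,dx$. If the constant $\kappa$ is small, there are enough lattice points for this: divide space into cubes whose side tends to zero slowly, and select the appropriate number of points in each cube. Rotations about the hinge preserve the layers. So at every opening the centres are at distance at least $2\kappa h_n$ from each other, and for large $n$ we have a scallop. Let $\Psi_n$ be its function \eqref{eq:Psi}.

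Let $(\theta^n,s^n,\xi^n)\to(\theta,s,\xi)$. We will prove that
\begin{equation}
\label{eq:goal}
\Psi_n(\theta^n,s^n,\xi^n)\to\min_{\U}(E+S_\infty),
\end{equation}
which gives locally uniform convergence.

Index the balls at opening $\theta^n$ by $j$. Ball $j$ has centre $x_j$, radius $\varrho_j=t_{l(j)}r_n$, and velocity field $\eta_j=\xi^n\pm s^n\zeta$. Let $\bar v_j$ be the mean of a field $v$ on $B(x_j,\kappa h_n)$. These larger balls are disjoint. By scaling, the least energy of a solenoidal field in $W_0^{1,p}(B(x_j,L\varrho_j))$ that equals $a$ on ball $j$ is
\[
\mathcal E_j(a)=h_n^3\,t_{l(j)}^3\,\gamma_{r_n,L}(a/t_{l(j)}).
\]
If $v^n\to v$ in $L^p_{\rm loc}$, then
\begin{equation}
\label{eq:riemann}
\sum_j\mathcal E_j\big(\eta_j(x_j)-\bar v^n_j\big)\to S_L(v).
\end{equation}
Indeed, $h_n^3\sum_j|\bar v_j|^p$ is bounded by $C\int|v|^p$ over a fixed ball. The Lipschitz estimate and H\"older's inequality thus reduce \eqref{eq:riemann} to the case of a fixed continuous $v$, where it follows from the convergence of the counting measures.

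For fixed $L$ the set $O_n=\bigcup_jB(x_j,2L\varrho_j)$ has measure $O(r_n^p)$. The fields $\psi_j=\cut_{j,\varrho_j}(\eta_j-\eta_j(x_j))$, which account for the spin of the balls, satisfy $\sum_j\int|\nabla\psi_j|^p=O(r_n^p)$.

\medskip\noindent\textbf{Third step: the upper bound in \eqref{eq:goal}.}
Let $u$ minimize $E+S_\infty$, and fix $L$. Let $\tilde u_j$ be the mean of $u$ on $B(x_j,2L\varrho_j)$. By \eqref{eq:hardy},
\begin{equation}
\label{eq:means}
h_n^3\sum_j|\tilde u_j-\bar u_j|^p\le Ch_n^3(Lr_n)^{p-3}\sum_j\int_{B(x_j,\kappa h_n)}|\nabla u|^p\le CL^{p-3}.
\end{equation}
Let $w_j$ realize $\mathcal E_j(\eta_j(x_j)-\tilde u_j)$, and set
\[
u^n=u+\sum_j\big(w_j+\psi_j-\cut_{j,L\varrho_j}(u-\tilde u_j)\big).
\]
This field is solenoidal, equals $\eta_j$ on ball $j$, and equals $u$ outside $O_n$. We have $\int_{O_n}|\nabla u|^p\to0$. By \eqref{eq:cut} and Poincar\'e's inequality, $Du^n-\sum_jDw_j$ therefore tends to zero in the norm of $L^p(O_n)$. The fields $\sum_jDw_j$ are bounded in $L^p$, because their energies are bounded. From \eqref{eq:lip}, \eqref{eq:riemann} and \eqref{eq:means} we get
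\[
\limsup_n E(u^n)\le E(u)+S_L(u)+CL^{(p-3)/p}.
\]
Letting $L\to\infty$ proves the upper bound.

\medskip\noindent\textbf{Fourth step: the lower bound in \eqref{eq:goal}.}
Now let $u^n$ be the minimizers for $\Psi_n(\theta^n,s^n,\xi^n)$. Their energies are bounded. Pass to a subsequence along which the energies tend to their lower limit and $u^n$ converges weakly to some $u$.

Take $L=2^K$ with $K$ a positive integer. By \eqref{eq:hardy}, for each large $n$ there is $\lambda\in\{1,2,4,\dots,2^{K-1}\}$ such that
\[
\sum_j\int_{\lambda\varrho_j<|x-x_j|<2\lambda\varrho_j}\Big(|\nabla u^n|^p+\frac{|u^n-\bar u^n_j|^p}{|x-x_j|^p}\Big)\le\frac CK ,
\]
with $C$ independent of $K$. The field $\cut_{j,\lambda\varrho_j}(u^n-\bar u^n_j)-\psi_j$ is a competitor for $\mathcal E_j(\eta_j(x_j)-\bar u^n_j)$. By \eqref{eq:cut}, \eqref{eq:growth} and \eqref{eq:lip},
\[
\sum_j\mathcal E_j\big(\eta_j(x_j)-\bar u^n_j\big)\le\int_{O_n}W(Du^n)+\frac CK+o(1).
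\]
Since $|O_n|\to0$, the fields $\mathbf 1_{\R^3\setminus O_n}Du^n$ converge to $Du$ weakly in $L^p_{\rm loc}$. Lower semicontinuity and \eqref{eq:riemann} now give
\[
\liminf_nE(u^n)\ge E(u)+S_L(u)-C/K\ge E(u)+S_\infty(u)-C/K .
\]
Letting $K\to\infty$ completes the proof of \eqref{eq:goal}.

\medskip\noindent\textbf{Fifth step: connected valves for $p\le2$.}
Fix one of the scallops just constructed. Let $\Gamma_+$ consist of a segment of the axis and of the horizontal segments that join it to the centres of $K_+$. To form $\Gamma_-$, go from each centre of $K_-$ radially outwards to a large vertical cylinder. Then go up to a common height above all the balls and above $\Gamma_+$, and then horizontally to the axis. The sets $K_\pm\cup\Gamma_\pm$ are connected, and they stay a positive distance apart at all openings.

Choose decreasing sequences of smooth connected compact neighbourhoods that shrink to these two sets. They define scallops whose functions $\Psi$ decrease and are bounded below by the function $\Psi$ of $K_\pm$. By Dini's theorem it suffices to prove pointwise convergence.

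Fix $(\theta,s,\xi)$, and let $\mathcal K$ and $\Gamma$ be the unions of the rotated balls and of the rotated segments. Let $u$ be the minimizer for the balls. Let $u_0$ be smooth, solenoidal and compactly supported, and equal to $\xi\pm s\zeta$ near $R_{\pm\theta}(K_\pm\cup\Gamma_\pm)$. Cut off $u$ as in \eqref{eq:cut} in a very large ball $B$, and subtract $u_0$. This gives a solenoidal $v\in W_0^{1,p}(B\setminus\mathcal K)$ with $u-v=u_0$ near $\mathcal K\cup\Gamma$.

Segments in $\R^3$ have zero $p$-capacity for $p\le2$. Hence $v\in W_0^{1,p}(\Omega)$, where $\Omega=B\setminus(\mathcal K\cup\Gamma)$. The set $\Omega$ is a bounded domain with the cone property. Indeed, $B\setminus\mathcal K$ has this property, and the directions from a point of $\Omega$ to $\Gamma$ lie on a bounded number of great circles, which a subcone of fixed aperture can avoid.

In a bounded domain with the cone property, the solenoidal fields of $C_c^\infty(\Omega)$ are dense among the solenoidal fields of $W_0^{1,p}(\Omega)$ \cite[Sects.~III.3--III.4]{Galdi}. Let $v^n\to v$ be such an approximation. Each field $u-v+v^n$ is a competitor for all sufficiently small neighbourhoods, and its energy tends to $E(u)$ by \eqref{eq:lip}. This proves the pointwise convergence, and a diagonal argument ends the proof.
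\end{proof}

\subsection{Global controllability and the converse theorem}

\begin{theorem}
\label{thm:main}
Let $W$ be admissible, and let $s_1<0<s_2$ and $\theta_*>0$.
\begin{enumerate}
\item[(i)] If $W(s_1\,\cdot)$ and $W(s_2\,\cdot)$ are proportional, then for every scallop each trajectory of \eqref{eq:switch} with $\theta(T)=\theta(0)$ has $g(T)=g(0)$.
\item[(ii)] Otherwise there is a scallop for which \eqref{eq:switch} is controllable on $SE(3)\times[0,\theta_*]$. Its valves can be taken to be finite unions of disjoint balls or, if $p\le2$, smooth connected solids.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{First case.} Let $\lambda=s_1/s_2$ and $W(\lambda\,\cdot)=\kappa W$. Then $W(\lambda^nD)=\kappa^nW(D)$ for all $n\in\mathbb Z$. If $\lambda\ne-1$, the growth at infinity forces $\kappa=|\lambda|^p$. If $\lambda=-1$, then $\kappa^2=1$, so $\kappa=1$. Thus \eqref{eq:hom} holds for this $\lambda$, and Theorem~\ref{thm:scallop} gives $V_1=V_2$. So $g(t)F_1(\theta(t))^{-1}$ is constant.

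\medskip\noindent\textbf{Second case.} Here $W_1\ne W_2$. Take the porous scallop of Proposition~\ref{prop:porous} and the approximating scallops of Proposition~\ref{prop:solid}. By (M), their functions $V_1,V_2$ converge uniformly to those of the porous scallop. So do $F_2$ and $Y$. Far enough along the sequence, $Y(0)$ and $Y(\pi/k)$ therefore generate $\se$, and Proposition~\ref{prop:criterion} applies.
\end{proof}

\begin{theorem}[Converse of the scallop theorem]
\label{thm:converse}
For an admissible $W$ the following are equivalent:
\begin{enumerate}
\item[(a)] the scallop theorem holds;
\item[(b)] there is no scallop and no pair of velocities for which \eqref{eq:switch} is controllable;
\item[(c)] $W(\lambda D)=|\lambda|^pW(D)$ for all $\lambda\in\R$ and $D\in\Sy$.
\end{enumerate}
If $p\le2$, the equivalence remains true when (a) and (b) are restricted to connected valves. If $W$ depends only on $|D|$, then (c) says that $W=c|D|^p$.
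\end{theorem}

\begin{proof}
Theorem~\ref{thm:scallop} shows that (c) implies (a), and clearly (a) implies (b). If (b) holds, Theorem~\ref{thm:main} and the first case of its proof give \eqref{eq:hom} for every $\lambda<0$. Applying it twice gives it for every $\lambda>0$.
\end{proof}

\begin{remark}
The numbers $\lambda\neq0$ that satisfy \eqref{eq:hom} form a closed multiplicative group. If (c) fails, this group is either discrete or equal to $(0,\infty)$. Case (ii) then occurs for all ratios $s_1/s_2$ outside a countable set. The scallop can also be made as small as we wish, because the dilation $u\mapsto Lu(\cdot/L)$ preserves rates of strain and angular velocities.
\end{remark}

\begin{remark}
The controls in \cite{BMZ} are continuous and periodic. The scallop constructed in Theorem~\ref{thm:main} also achieves any prescribed $g\in SE(3)$ per period with a smooth periodic $\theta(t)$ in \eqref{eq:motion}. Indeed, writing $g=g_0(g_0^{-1}g)$ in the proof of Proposition~\ref{prop:criterion} shows that $g$ is attained at a point where the product map is a submersion. Extend the corresponding functions $\theta(t)$ by zero and mollify them in time. Since $\Xi$ is continuous, the new displacement is continuous in the amplitudes $\alpha_j$ and locally uniformly close to the old one. By Brouwer's theorem it still takes the value $g$. The stroke can then be repeated.
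\end{remark}

\section{Examples}
\label{sec:examples}

If \eqref{eq:hom} holds for some $\lambda\neq0$ with $|\lambda|\ne1$, then $t^{-p}W(tD)$ is a periodic function of $\log t$. Suppose that for some $D$ this function is not constant and has a limit as $t\to\infty$. Then Theorem~\ref{thm:main}(ii) applies whenever $|s_1|\ne s_2$, however close the two speeds are. The following admissible potentials have this property.

\begin{itemize}
\item \emph{Carreau fluids:} $W=\eta_\infty|D|^2+\kappa\big((1+\tau^2|D|^2)^{a/2}-1\big)$, with $\eta_\infty\ge0$, $\kappa,\tau>0$, $1<a<3$ and $a\ne2$. Here $p=a$ if $\eta_\infty=0$, and $p=\max(a,2)$ otherwise.
\item \emph{Bingham and Herschel--Bulkley fluids:} $W=\tau|D|+\kappa|D|^p$, with $\tau,\kappa>0$ and $1<p<3$.
\item \emph{Fluids with a threshold:} $W=\Phi(|D|)$, where $\Phi\in C^1$, $\Phi(0)=\Phi'(0)=0$, and $\Phi''$ takes two different positive values below and above a critical shear rate. Here $p=2$. This is a local counterpart of the rule in \cite{BMZ} that depends on $|\dot\theta|$.
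\end{itemize}

A local counterpart of the rule that depends on the sign of $\dot\theta$ is
\[
W(D)=|D|^2+\kappa\,\frac{\det D}{|D|},
\]
which is admissible with $p=2$ for small $\kappa\ne0$. This fluid resists uniaxial and biaxial extension differently. Since \eqref{eq:hom} fails for every $\lambda<0$, a controllable scallop exists even when the opening and closing speeds are equal.

By contrast, in a power-law fluid $W=\kappa|D|^p$ with $1<p<3$ no scallop swims, although for $p\ne2$ the viscosity varies with the shear rate.

\section{Conclusions}

For admissible potentials there is no intermediate case. Either $W$ is homogeneous and even, and no scallop swims, or some scallop reaches every position and orientation by choosing only when to switch between opening and closing. The switching dynamics comes from the constitutive law itself, and no delay is needed to reverse the motion. Our construction gives no useful bound on the complexity of the valves or on the travel time. It also leaves open whether simple or generic valves are controllable, whether connected valves suffice for $p>2$, and what happens for $p\ge3$ or in fluids with memory.

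\end{document}
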